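\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\D}{{\mathcal D}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Prescribed errors in sparse approximation of individual functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe all positive sequences that occur as the errors of best $m$-term approximation of a single element of $\ell_r$, $1<r<\infty$, taken from a multiple of the closed convex hull $A_1(\D)$ of some dictionary $\D$. We do the same for the class $A_1^o(\D)$ of countable convex combinations. For $r\le2$ the two answers differ. Moreover, in this case one dictionary realizes all the sequences that are possible for $A_1$, while no dictionary realizes all those that are possible for $A_1^o$. For $r>2$ the two answers coincide. We also construct, in every separable infinite-dimensional real Banach space, a dictionary for which every positive sequence that strictly decreases to zero is the error sequence of some element.
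\end{abstract}

\section{Introduction}

S.N. Bernstein \cite{B} proved that every nonincreasing null sequence is the sequence of errors of best polynomial approximation of a continuous function. We study this inverse problem for $m$-term approximation, requiring in addition that the function belong to one of the two standard classes of sparse approximation. The solution shows how much can be added to the results of Burusheva and Temlyakov \cite{BT} on best approximation of individual functions. Necessary conditions are obtained in Section \ref{A}. Sections \ref{B} and \ref{D} contain the examples, and Section \ref{C} shows that some of these examples cannot share a dictionary.

Let $X$ be a real Banach space. A dictionary is a symmetric subset $\D$ of its unit ball whose span is dense. We write $\Sigma_m(\D)$ for the set of linear combinations of at most $m$ elements of $\D$, and put
$$
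\sigma_m(f,\D):=\inf_{g\in\Sigma_m(\D)}\|f-g\|,\qquad \sigma(f,\D):=\{\sigma_m(f,\D)\}_{m=0}^\infty .
$$
The class $A_1^o(\D)$ consists of the sums $\sum_{j\ge1}c_jg_j$ with $g_j\in\D$ and $\sum|c_j|\le1$, and $A_1(\D)$ is its closure. By $\A^o(\D)$ and $\A(\D)$ we denote the sets of all multiples of elements of these two classes.

Suppose that the modulus of smoothness of $X$ satisfies
\begin{equation}\label{sm}
\rho(u):=\sup_{\|x\|=\|y\|=1}\frac{\|x+uy\|+\|x-uy\|}{2}-1\le\gamma u^q,\qquad 1<q\le2,
\end{equation}
and let $p:=q/(q-1)$. The space $\ell_r$, $1<r<\infty$, satisfies (\ref{sm}) with $q=\min(r,2)$. Under (\ref{sm}) one has $\sigma_m(f,\D)\le C(q,\gamma)m^{-1/p}$ on $A_1(\D)$ (see \cite{T}, Chapter 6). Our starting point is the following theorem from \cite{BT}.

\begin{Theorem}\label{T0}
Under condition (\ref{sm}), every $f\in A_1^o(\D)$ satisfies $\sigma_m(f,\D)=o(m^{-1/p})$.
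\end{Theorem}

It is also shown in \cite{BT} that this $o$-bound fails on $A_1(\D)$ for a certain dictionary in $\ell_q$, $1<q\le2$. In $\ell_2$ that example has $\sigma_m(f,\D)=(2m+2)^{-1/2}$. We ask which other sequences can occur for each of the two classes.

Let us recall what is known. Lower bounds for the whole class, such as the recent ones of Ivanov and Kadets \cite{IK} for convex approximation, use examples that depend on the number of terms. Lethargy theorems for general approximation schemes (see \cite{AO}) give inequalities for elements that are not confined to our classes. The work closest to ours is that of Borodin and Kopeck\'a \cite{BK}. They call a dictionary in a Hilbert space {\it universal} if every strictly decreasing null sequence is $\sigma(f,\D)$ for some $f$. They show that the commonly used dictionaries are not universal, and they construct a universal dictionary in every non-separable Hilbert space. To our knowledge, none was known in $\ell_2$, and the sequences $\sigma(f,\D)$ had not been described for either class.

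We call a sequence $a=\{a_m\}_{m=0}^\infty$ {\it admissible} if it is positive, strictly decreasing and tends to zero. For a positive sequence $a$ put
$$
b_m:=a_m^{-p},\qquad \om(k):=\inf_{m\ge0}(b_{m+k}-b_m).
$$
Note that $\om(k)\ge k\om(1)$. The answers are given by three conditions:
\begin{itemize}
\item[(I)] $\om(1)>0$;
\item[(II)] $\om(1)>0$ and $\om(k)/k\to\infty$ as $k\to\infty$;
\item[(III)] $\om(1)>0$ and $b_{m+1}-b_m\to\infty$ as $m\to\infty$.
\end{itemize}
We have (III)$\Rightarrow$(II)$\Rightarrow$(I), and (I) implies that $a$ is admissible. The conditions do not change when $a$ is multiplied by a positive constant.

\begin{Theorem}\label{T1}
Let $X$ satisfy (\ref{sm}) and let the sequence $a=\sigma(f,\D)$ be positive. If $f\in A_1(\D)$, then $\om(1)\ge\kappa:=\frac12(4\gamma)^{1-p}$. If $f\in A_1^o(\D)$, then $a$ satisfies {\rm(II)}.
\end{Theorem}

The first statement is the usual one-step estimate for greedy algorithms. The second strengthens Theorem \ref{T0}, which corresponds to $m=0$ in the definition of $\om(k)$. For instance, it excludes sequences for which $b_{m+1}-b_m=1$ on arbitrarily long intervals, however fast they decay.

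Our next two theorems show that in $\ell_q$ there are no further restrictions. In both of them
\begin{equation}\label{defA}
A:=36\max\{a_0,\ \om(1)^{-1/p}\}.
\end{equation}
By Theorem \ref{T1}, this multiple is optimal up to a factor depending only on $q$.

\begin{Theorem}\label{T2}
Let $1<q\le2$. There is a dictionary $\D$ in $\ell_q$ such that every admissible sequence $a$ equals $\sigma(f,\D)$ for some $f\in\ell_q$. Under {\rm(I)} one can take $f/A\in A_1(\D)$, and under {\rm(III)} one can take $f/A\in A_1^o(\D)$.
\end{Theorem}

\begin{Theorem}\label{T3}
Let $1<q\le2$ and let $a$ satisfy {\rm(II)}. There are a dictionary $\D$ in $\ell_q$, depending on $a$, and an element $f$ such that $f/A\in A_1^o(\D)$ and $\sigma(f,\D)=a$.
\end{Theorem}

The dependence of the dictionary on $a$ in Theorem \ref{T3} cannot be removed.

\begin{Theorem}\label{T4}
Let $1<q\le2$. There is an uncountable family of sequences satisfying {\rm(II)} with the following property. For any dictionary $\D$ in a separable space satisfying (\ref{sm}), at most countably many of them have the form $\sigma(f,\D)$ with $f\in\A^o(\D)$.
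\end{Theorem}

Thus the $o$-bound of \cite{BT} is not the only difference between $A_1^o$ and its closure. In $\ell_q$, $1<q\le2$, the closed class has a dictionary that displays every possible positive error sequence, and the class $A_1^o$ has none.

We turn to general spaces. The next theorem needs no smoothness.

\begin{Theorem}\label{T5}
Every separable infinite-dimensional Banach space $X$ has a dictionary $\D$ such that every admissible sequence $a$ equals $\sigma(f,\D)$ for some $f\in X$. If $a$ satisfies {\rm(III)} with $p=2$, then one can take $f\in\A^o(\D)$.
\end{Theorem}

In this generality condition (III) cannot be weakened, even for the closed class.

\begin{Theorem}\label{T6}
Let $\D$ be a dictionary in $\ell_r$, $2<r<\infty$, and let $f\in\A(\D)$. If $\sigma(f,\D)$ is positive, then it satisfies {\rm(III)} with $p=2$.
\end{Theorem}

Together these theorems solve the inverse problem in the spaces $\ell_r$.

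\begin{Corollary}\label{C1}
Let $1<r<\infty$ and $p=\max\{2,r/(r-1)\}$. A positive sequence equals $\sigma(f,\D)$ for some dictionary $\D$ in $\ell_r$ and some $f$ from the indicated set if and only if it satisfies the indicated condition:
\begin{center}
\begin{tabular}{l|cc}
 & $f\in\A(\D)$ & $f\in\A^o(\D)$\\ \hline
$1<r\le2$ & {\rm(I)} & {\rm(II)}\\
$2<r<\infty$ & {\rm(III)} & {\rm(III)}
\end{tabular}
\end{center}
\end{Corollary}

They also show that the rate in Theorem \ref{T0} cannot be improved even when the dictionary is fixed in advance.

\begin{Corollary}\label{C2}
Let $\D$ be the dictionary of Theorem \ref{T2}, or that of Theorem \ref{T5} with $p=2$. For every positive nonincreasing sequence $\e_m=o(m^{-1/p})$ there is $f\in\A^o(\D)$ with $\sigma_m(f,\D)/\e_m\to1$.
\end{Corollary}

Indeed, put $d_j:=(\inf_{l\ge j}\e_l^{-p}/l)^{1/2}$ and $b_m:=\e_m^{-p}+\sum_{j=1}^md_j$. Then (III) holds, and $\sum_{j\le m}d_j\le(m\e_m^{-p})^{1/2}=o(\e_m^{-p})$.

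\begin{Remark}
Theorems \ref{T2} and \ref{T3} also hold in $L_q[0,1]$, $1<q\le2$. This space has a projection of norm one onto an isometric copy of $\ell_q$, and it suffices to add the unit ball of its kernel to the dictionary. For $L_r[0,1]$, $r>2$, we do not close the gap between Theorems \ref{T1} and \ref{T5}.
\end{Remark}

\section{Necessary conditions for individual elements}\label{A}

Let $\Phi$ be a finite-dimensional subspace and $\al:=\dist(f,\Phi)>0$. By the Hahn--Banach theorem there is a functional $y$ with
\begin{equation}\label{y}
y|_\Phi=0,\qquad y(f)=1,\qquad\|y\|=1/\al .
\end{equation}
Under (\ref{sm}), Lemma \ref{L1} below gives
\begin{equation}\label{red}
\kappa|y(h)|^p\le\dist(h,\Phi)^p\left(\dist(f,\Phi+\spn h)^{-p}-\al^{-p}\right)
\end{equation}
whenever $f\notin\Phi+\spn h$.

\medskip
{\bf Proof of Theorem \ref{T1}.} Let $\Phi$ be spanned by $m$ elements of $\D$. If $f\in A_1(\D)$, then $\sup_{g\in\D}y(g)\ge y(f)=1$. Hence (\ref{red}) gives $b_{m+1}\ge\al^{-p}+\kappa$. Taking the supremum over $\Phi$, we obtain $\om(1)\ge\kappa$.

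Now let $f=\sum c_jg_j\in A_1^o(\D)$. As in \cite{BT}, we split off the beginning of the series. Put $\beta_K:=\sum_{j>K}|c_j|>0$. If a subspace contains $g_1,\dots,g_K$, then its functional (\ref{y}) satisfies $|y(g_j)|\ge1/\beta_K$ for some $j>K$. By (\ref{red}), adding this $g_j$ to the subspace increases $\dist(f,\cdot)^{-p}$ by at least $\kappa\beta_K^{-p}$. We add $g_1,\dots,g_K$ to $\Phi$ and then make $k-K$ such steps. This gives
$$
\om(k)\ge\kappa(k-K)\beta_K^{-p},\qquad k>K.
$$
Since $\beta_K\to0$, condition (II) follows. \qed

\medskip
{\bf Proof of Theorem \ref{T6}.} We may assume that $f\in A_1(\D)$. By Theorem \ref{T1}, $\om(1)>0$. Suppose that $b_{m+1}-b_m\le C$ for infinitely many $m$, and consider only these $m$.

Choose $\Phi$ spanned by $m$ elements of $\D$ with $\al^{-2}\ge b_m-1$. Then $\al\to0$ as $m\to\infty$. Let $G$ be the best approximant to $f$ from $\Phi$. Put $x:=(f-G)/\al$ and $F:=\al y$, so that $F=\{|x_l|^{r-1}\operatorname{sign}x_l\}_l$. By (\ref{red}), $|F(g)|\le\al((C+1)/\kappa)^{1/2}$ for $g\in\D$. Since $\|F\|=1$ and $\D$ has dense span, $F$ tends to zero weakly. Therefore $x$ tends to zero coordinatewise.

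Take finite convex combinations $\sum_jc_{n,j}g_{n,j}\to f$ with $g_{n,j}\in\D$. The sequences $\sum_jc_{n,j}g_{n,j}^2$, where the squares are taken coordinatewise, lie in the unit ball of $\ell_{r/2}$. We may assume that they converge weakly to some $w$, which does not depend on $m$. The sequences $\{|x_l|^{r-2}\}_l$ are bounded in the dual of $\ell_{r/2}$, and so
$$
\e_m:=\sum_l|x_l|^{r-2}w_l\to0 .
$$
Apply the inequality
$$
|s-t|^r\le|s|^r-r|s|^{r-1}(\operatorname{sign}s)t+C_r(|s|^{r-2}t^2+|t|^r)
$$
to the coordinates of $x-\la g_{n,j}$, where $\la>0$. Sum over the coordinates, average with the weights $c_{n,j}$, and let $n\to\infty$. Since $F(f)=\al$, we get
$$
(a_{m+1}/\al)^r\le1-r\la\al+C_r(\la^2\e_m+\la^r).
$$
For $\la=(C+1)\al$ the right side is $1-(r(C+1)-o(1))\al^2$. Thus
$$
b_{m+1}\ge\al^{-2}+2(C+1)-o(1)\ge b_m+2C+1-o(1),
$$
which is a contradiction. \qed

\section{Prescribed errors in the spaces $\ell_q$}\label{B}

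Our dictionaries are built from finite sets that we call packets. A packet is a finite, centered version of the example in \cite{BT}. Given an element $x$ and canonical basis vectors $e_1,\dots,e_N$, put
$$
u:=\frac1N\sum_{j=1}^Ne_j,\qquad P(x,N):=\{x+e_j-u:\ 1\le j\le N\}.
$$
We call $x$ the {\it center} of the packet and $e_1,\dots,e_N$ its {\it own vectors}. Different packets always have different own vectors, and no center has a component along an own vector. The center is the mean of the elements of the packet. The packet together with $u$ spans all its own vectors.

Suppose that $k$ elements of the packet are chosen, $1\le k<N$. Let $z$ be the functional equal to $1$ on the corresponding $e_j$, to $-k/(N-k)$ on the other own vectors, and to $0$ on the remaining basis vectors. Then $z(u)=0$ and $\|z\|^p=k+k(k/(N-k))^{p-1}$. Hence
\begin{equation}\label{z}
\|z\|^p\le2k^p,\qquad\text{and}\qquad\|z\|^p\le2k\quad\text{if }2k\le N.
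\end{equation}
If a functional $y$ vanishes on the own vectors, then $y-y(x)z$ annihilates $u$ and the chosen elements. We call the passage to $y-y(x)z$ a {\it correction}. It increases $\|y\|^p$ by $|y(x)|^p\|z\|^p$. Corrections for different packets do not affect each other.

All lower bounds in this section come from one observation. If $y(f)=1$ and $y$ annihilates a subspace $\Phi$, then $\dist(f,\Phi)^{-p}\le\|y\|^p$.

\medskip
{\bf Proof of Theorem \ref{T2}.} Label a part of the canonical basis as $e_{m,l}$, $m\ge1$, $l\in\mathbb Z$, and call $m$ the level of $e_{m,l}$. Let
$$
K:=\Big\{x=\sum x_{m,l}e_{m,l}:\ |x|_K\le1\Big\},\qquad
|x|_K:=\max\Big\{\|x\|,\ \sup_{m,l}2^{-l}|x_{m,l}|\Big\}.
$$
Let $K_0$ be the set of finitely supported elements of $K$ with rational coordinates. It is dense in $K$ in the norm of $\ell_q$.

For every $n\ge1$ and every $x\in K_0$ supported on levels at most $n$, take two packets $P(x/n,n)$ and $P(x,2n)$. We say that both have rank $n$. The own vectors of these packets make up the rest of the basis. Let $\D$ consist of the elements $\pm g/3$, where $g$ belongs to a packet, and of the elements $\pm u$ for all packets. Then $\D$ is a dictionary, $K_0\subset3A_1^o(\D)$ and $K\subset3A_1(\D)$.

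Let $a$ be admissible. Put $c_m:=(a_{m-1}^q-a_m^q)^{1/q}$. Given numbers $R_m>0$, to be specified below, choose $l_m$ with $R_mc_m\le2^{l_m}<2R_mc_m$. Define
$$
f:=\sum_{m\ge1}c_me_{m,l_m},\qquad f_n:=\sum_{m\le n}c_me_{m,l_m},\qquad
y_j:=a_j^{-q}\sum_{m>j}c_m^{q-1}e^*_{m,l_m}.
$$
A nonzero multiple of $f_n$ is a limit of centers of packets $P(x/n,n)$. Therefore $\sigma_n(f,\D)\le\|f-f_n\|=a_n$. Further, $y_j(f)=1$, $\|y_j\|^p=b_j$, and
\begin{equation}\label{S}
S_j:=\sup_{x\in K}|y_j(x)|\le2a_j^{-q}\sum_{m>j}R_mc_m^q .
\end{equation}

Let $\Phi$ be spanned by $m$ chosen elements of $\D$. Let $i\le m$ be the largest $n$ such that at least $n$ elements are chosen from a single packet of rank $n$, and let $i:=0$ if there is no such $n$. At most $m-i$ elements are chosen from packets of rank greater than $i$, and each such packet of rank $n$ contributes fewer than $n$ of them.

For $j\ge i$ the functional $y_j$ annihilates all packets of rank at most $i$. We correct it for the other packets. By (\ref{z}), a packet of either kind with $k$ chosen elements adds at most $2kS_j^p$. Thus
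\begin{equation}\label{low}
\dist(f,\Phi)^{-p}\le b_j+2(m-i)S_j^p,\qquad j\ge i.
\end{equation}
It remains to make the right side at most $b_m$ for some $j\ge i$. If $i=m$, we take $j=m$. Let $i<m$.

For a general admissible sequence choose nonincreasing $R_m$ such that $2m(2R_m)^p\le b_m-b_{m-1}$. Then $S_{m-1}\le2R_m$, and we take $j=m-1$. This proves the first statement.

Under (I) put $d_i:=\inf_{j\ge i}(b_{j+1}-b_j)$, $\tau_i:=(d_i/2)^{1/p}/4$, and
$$
R_m:=\min_{0\le i<m}\tau_i\,(a_i/a_{m-1})^{q/2}.
$$
Since $c_m^qa_{m-1}^{-q/2}\le2(a_{m-1}^{q/2}-a_m^{q/2})$, inequality (\ref{S}) gives $S_i\le4\tau_i$, that is, $2S_i^p\le d_i$. We take $j=i$ in (\ref{low}) and obtain $\sigma(f,\D)=a$. Put $\la:=6/A$. By (\ref{defA}), $\la a_0\le1$ and $\la\le\tau_0\le R_m$. Hence $\la f\in K$ and $f/A\in A_1(\D)$.

Under (III) we have $\tau_i\to\infty$, and therefore $R_m\to\infty$. It follows that $|f-f_n|_K\to0$. So there are $x^n\in K_0$ with $|\la f-x^n|_K\le2^{-n-1}$. The elements $2^n(x^{n+1}-x^n)$ belong to $K_0$, and
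$$
\la f=x^1+\sum_{n\ge1}2^{-n}\cdot2^n(x^{n+1}-x^n)\in6A_1^o(\D).
$$
This proves the last statement. \qed

\medskip
{\bf Proof of Theorem \ref{T3}.} Label a part of the canonical basis as $e_m$, $e'_n$, where $m,n\ge1$, and put $e_0':=0$. Define $c_m$, $f$, $f_n$, $y_j$ as in the previous proof, with $e_m$ in place of $e_{m,l_m}$. Let $\la:=6/A$, so that $\la a_0\le1$ and $(6\la)^p\le\om(1)$. By (II) there are integers $1\le N_1<N_2<\dots$ such that
\begin{equation}\label{N}
\om(k)\ge2^{np}k\,\om(1)\qquad\text{for }k\ge N_n .
\end{equation}
Put $w_n:=e_n'-2e'_{n-1}$ and take two families of packets,
$$
P(\la f_n/n,\ n)\qquad\text{and}\qquad P(\la f+w_n,\ 2N_n),\qquad n\ge1,
$$
whose own vectors make up the rest of the basis. Let $\D$ consist of the elements $\pm g/6$, where $g$ belongs to a packet, and of all $\pm u$. The closed span of $\D$ contains all $f_n$, hence all $e_m$ and $f$, and hence all $w_n$ and $e_n'$. So $\D$ is a dictionary. Since $\sum_{n\le M}2^{-n}w_n=2^{-M}e_M'$, we have
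$$
\la f=\sum_{n\ge1}2^{-n}(\la f+w_n)\in6A_1^o(\D).
$$
The first family gives $\sigma_m(f,\D)\le a_m$.

Let $\Phi$ be spanned by $m$ chosen elements. Let $i$ be the largest $n$ for which the $n$th packet of the first family is chosen entirely, and $i:=0$ if there is none. Suppose that $k'$ elements are chosen from the packets of the first family with $n>i$, and $k$ elements from the second family. Then $i+k'+k\le m$.

We start from $y_i$. We have $y_i(f_n)=0$ for $n\le i$, and $0\le y_i(f_n)\le1$ for all $n$. By (\ref{z}), the corrections for the first family add at most $2k'\la^p\le\om(k')$.

Suppose that $k\ge1$. Let $M$ be the number of indices $n$ with $N_n\le k$. Subtract $\la\zeta$ from the functional, where
$$
\zeta:=\sum_{n\le M}(2^n-1)e_n'^*,\qquad\|\zeta\|\le2^{M+1}.
$$
The value at the center $\la f+w_n$ becomes $\la(1-\zeta(w_n))$. It is zero for $n\le M$ and at most $2^{M+1}\la$ in absolute value for $n>M$. For $n>M$ we have $k<N_n$, so the second bound in (\ref{z}) applies. The subtraction and the corrections for the second family therefore add at most
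$$
(1+2k)(2^{M+1}\la)^p\le2^{Mp}k\,\om(1)\le\om(k).
$$
The last inequality is (\ref{N}) if $M\ge1$, and it is $\om(k)\ge k\om(1)$ if $M=0$.

The resulting functional annihilates $\Phi$ and equals $1$ at $f$. Hence
$$
\dist(f,\Phi)^{-p}\le b_i+\om(k')+\om(k)\le b_{i+k'+k}\le b_m ,
$$
as required. \qed

\begin{Remark}
In $\ell_2$ the constant for the closed class can be found exactly. A positive sequence equals $\sigma(f,\D)$ for some $\D$ and some $f\in A_1(\D)$ if and only if $a_0<1$ and $\om(1)\ge(1-a_0^2)^{-1}$. The example of \cite{BT}, for which $b_m=2m+2$, is thus extremal at every step.
\end{Remark}

\begin{proof}
Let $G\in\Sigma_m(\D)$. Average $\|(1-t)(f-G)+t(f-g)\|^2$ over $g\in\D$ with the weights of convex combinations that tend to $f$. This gives $a_{m+1}^2\le(1-t)^2a_m^2+t^2(1-a_0^2)$, and minimization in $t$ proves necessity. For sufficiency, replace the second family in the last proof by the dictionary elements $\pm(f+se_n')$, where $s^2=1-a_0^2$. Then $f\in A_1(\D)$. To annihilate $k$ of these elements we subtract the corresponding functionals $e_n'^*/s$, which adds $k/s^2\le\om(k)$.
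\end{proof}

\section{Absence of a universal dictionary for $A_1^o$}\label{C}

{\bf Proof of Theorem \ref{T4}.} Put $i_n:=4^n$ and $B_n:=16^{i_n}$ for $n\ge0$. For a sequence $\e=\{\e_n\}_{n\ge0}$ of zeros and ones define $a^\e$ by
$$
b_0:=1,\qquad b_m:=B_n^{1+\e_n}+(m-i_n)^2\quad\text{for }i_n\le m<i_{n+1}.
$$
Then $b_m\ge2^m$. Since $B_{n+1}=B_n^4$, all increments $b_{m+1}-b_m$ are at least $1$. For any $L$, at most $L+1$ indices in each interval $[i_n,i_{n+1})$ have increment at most $L$. Any $k$ consecutive indices meet $O(\log k)$ of these intervals. Hence $\liminf\om(k)/k\ge L$, and $a^\e$ satisfies (II).

Suppose that $\sigma(f,\D)=a^\e$ and $\sigma(f',\D)=a^{\e'}$, where $\e_n=0$ and $\e_n'=1$. Put $i:=i_n$. Choose $\Phi$ spanned by $i$ elements of $\D$ such that $\al:=\dist(f,\Phi)$ satisfies $\al^{-p}\ge B_n-1$. Let $y$ be the functional (\ref{y}). For $k<3i$ we have $\sigma_{i+k}(f,\D)^{-p}=B_n+k^2$. Since $p\ge2$, inequality (\ref{red}) gives
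\begin{equation}\label{key}
|y(h)|\le Ck\dist(h,\Phi),\qquad h\in\Sigma_k(\D),\quad1\le k<3i,
\end{equation}
where $C:=(2/\kappa)^{1/p}$.

We first show that $y(f')$ is small when $f'$ is close to $f$. Take $h_k\in\Sigma_k(\D)$ with $\|f'-h_k\|\le2a_k^{\e'}\le2\cdot2^{-k/p}$. For $1\le k_0\le i$ write
$$
f'=h_{k_0}+\sum_{k=k_0}^{i-1}(h_{k+1}-h_k)+(f'-h_i).
$$
Since $\al\le2\cdot2^{-k_0/p}$, we have $\dist(h_{k_0},\Phi)\le\|f-f'\|+4\cdot2^{-k_0/p}$. By (\ref{key}), $|y(h_{k+1}-h_k)|\le12Ck2^{-k/p}$. Finally,
$$
|y(f'-h_i)|\le B_n^{1/p}\cdot2B_n^{-2/p}\le2\cdot2^{-k_0/p}.
$$
Fix $k_0$, depending only on $q$ and $\gamma$, such that
$$
16C\sum_{k\ge k_0}k2^{-k/p}+2\cdot2^{-k_0/p}\le1/5.
$$
We have proved that
\begin{equation}\label{small}
|y(f')|\le Ck_0\|f-f'\|+1/5\qquad\text{if }i_n\ge k_0 .
\end{equation}

Now assume that $a^\e=\sigma(f^\e,\D)$ with $f^\e\in\A^o(\D)$ for uncountably many $\e$. Cutting the series for $f^\e$, we find $K=K(\e)\ge1$ and $g^\e\in\Sigma_K(\D)$ with $f^\e-g^\e\in(10C)^{-1}A_1(\D)$. Uncountably many $\e$ have the same $K$. Since $X\times X$ is separable, there is an infinite set of these $\e$ in which every pair satisfies
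$$
\|f^\e-f^{\e'}\|\le(5Ck_0)^{-1},\qquad\|g^\e-g^{\e'}\|\le(10CK)^{-1}.
$$
Two members of this set differ at some $n$ with $i_n\ge\max\{K,k_0\}$, say $\e_n=0$ and $\e'_n=1$. Apply the preceding argument to $f=f^\e$ and $f'=f^{\e'}$. By (\ref{key}), $|y|\le C$ on $A_1(\D)$ and $|y(g^\e-g^{\e'})|\le1/5$. Together with (\ref{small}) this gives
\begin{align*}
1=y(f)&\le|y(f-g^\e)|+|y(g^\e-g^{\e'})|+|y(g^{\e'}-f')|+|y(f')|\\
&\le\frac1{10}+\frac15+\frac1{10}+\frac25<1.
\end{align*}
This contradiction proves the theorem. \qed

\section{Prescribed errors in Banach spaces}\label{D}

In a general space we cannot compute distances exactly. We place the packets in almost Euclidean subspaces, realize all sequences near $a$ approximately, and remove the error by a standard fixed point argument.

\medskip
{\bf Proof of Theorem \ref{T5}.} In this proof $p=2$. Let $\{x_n\}$ be dense in $X$. Apply Lemma \ref{L2} with $d_n=n+2n2^n$. It gives subspaces $E_n$ with Euclidean norms $|\cdot|$, which we call blocks, subspaces $Y_n$, and a norm $\Lambda$ on $\mathbb R^2$. The own vectors of a packet will now be orthonormal vectors of one block, and we say that the packet is placed in that block.

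\medskip
{\it The dictionary.} A {\it profile} is a finitely supported sequence of nonnegative rational numbers $h_l$ with $\sum h_l^2\le1$. Assign to each even $n$ a profile supported in $[1,n]$, in such a way that each profile occurs infinitely often. For even $n$ choose orthonormal $e_{n,1},\dots,e_{n,n}\in E_n$, and let
$$
Q_n:=\Big\{\sum_lt_le_{n,l}:\ 0\le t_l\le h_l\Big\},
$$
where $h$ is the profile of $n$. For each vertex $v$ of $Q_n$ place in $E_n$ a packet $P(v,2n)$. The own vectors of these packets are chosen orthogonal to each other and to all $e_{n,l}$.

Let $Z_m$ be the countable set that consists of $x_m$ and of all sums $\sum_{l=1}^mt_le_{\nu_l,l}$ with rational $t_l$ and even $\nu_l\ge l$. To each pair $(m,w)$ with $w\in Z_m$ assign a separate odd $n\ge m$ such that $w\in Y_n$. Place in $E_n$ a packet $P(\delta w,m)$, where $\delta>0$ and $\delta\|w\|\le2^{-n}$. We call it an odd packet of rank $m$.

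Let $\D$ consist of the elements $\pm g/2$, where $g$ belongs to a packet. Then $Z_m\subset\Sigma_m(\D)$, so $\D$ is a dictionary. Also $Q_n\subset2A_1^o(\D)$.

\medskip
{\it The parameters.} Let $a$ be admissible. We choose integers $0=m_0<m_1<\dots$ and numbers $\eta_s>0$ in the order $m_1,\eta_1,m_2,\eta_2,\dots$. Put $I_s:=\{j:\ m_{s-1}\le j<m_s\}$ and
$$
\mathcal C:=\big\{\al=\{\al_j\}_{j\ge0}:\ |\al_j-a_j|\le\eta_s\text{ for }j\in I_s,\ s\ge1\big\}.
$$
We require that
\begin{equation}\label{par}
2\eta_s<a_{m_s}\le a_{m_{s-1}}/2,\qquad a_{m_{s+1}}\le\eta_s/20,\qquad\eta_{s+1}\le\eta_s/20 .
\end{equation}
Under (III) we also require that $b_{l+1}-b_l\ge4^s\om(1)$ for $l\ge m_s$.

Take $\eta_s$ so small that for $\al\in\mathcal C$ the numbers $\al_j$, $j\in I_s$, strictly decrease and exceed $a_{m_s}$. Define $\xi_j>0$ by
$$
\Lambda(\xi_j,a_{m_s})=\al_j,\qquad j\in I_s.
$$
By convexity, $\xi_j$ is a continuous, strictly increasing function of $\al_j$, and $\al_j-a_{m_s}\le\xi_j\le\al_j$. Define $c_l=c_l(\al)>0$ for $m_{s-1}<l\le m_s$ by
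$$
\sum_{j<l\le m_s}c_l^2=\xi_j^2,\qquad j\in I_s .
$$
By continuity we can decrease $\eta_s$ so that $c_l(a)/2\le c_l(\al)\le2c_l(a)$ for these $l$, and
\begin{equation}\label{slack}
\Big((a_j-2\eta_s)^{-2}+\frac{b_m-b_j}2\Big)^{-1/2}\ge a_m+2\eta_s,\qquad j\in I_s,\quad j<m\le2j+1.
\end{equation}

Next choose $R_s>0$ with $3R_sa_{m_{s-1}}\le1$ and
\begin{equation}\label{R}
288\max\{R_s,R_{s+1}\}^2\le b_{l+1}-b_l,\qquad m_{s-1}\le l<2m_s .
\end{equation}
This is always possible. Under (III) we can and do take $R_s=2^sR$ with a small $R>0$. Choose rational $h_l\in[2R_sc_l(a),3R_sc_l(a)]$ for $m_{s-1}<l\le m_s$. These numbers, extended by zeros, form a profile, and
\begin{equation}\label{h}
R_sc_l(\al)\le h_l\le6R_sc_l(\al),\qquad\al\in\mathcal C .
\end{equation}
Finally, choose even $n_1<n_2<\dots$ such that $n_s$ has this profile and
\begin{equation}\label{n}
n_s\ge4m_s,\qquad64m_sa_02^{-n_s}\le\eta_s .
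\end{equation}

For $\al\in\mathcal C$ put
$$
f^s:=\sum_{m_{s-1}<l\le m_s}c_le_{n_s,l},\qquad f=f(\al):=\sum_{s\ge1}f^s .
$$
We have $\|f^s\|\le|f^s|=\xi_{m_{s-1}}\le2a_{m_{s-1}}$. By (\ref{par}) the series converges uniformly. Hence $f(\al)$ is continuous on the compact convex set $\mathcal C\subset c_0$.

For $j\in I_s$ put $\beta_j:=\Lambda(\xi_j,|f^{s+1}|)$. The number $|f^{s+1}|$ differs from $a_{m_s}$ by at most $\eta_{s+1}+a_{m_{s+1}}$. So (\ref{par}) gives
\begin{equation}\label{tail}
|\beta_j-\al_j|\le\eta_s/10,\qquad\beta_j\le2a_0,\qquad\Big\|\sum_{t\ge s+2}f^t\Big\|\le\eta_s/5 .
\end{equation}
We claim that
\begin{equation}\label{appr}
|\sigma_m(f(\al),\D)-\al_m|\le\eta_s,\qquad m\in I_s,\quad\al\in\mathcal C .
\end{equation}

{\it The upper bound.} The sum of the terms of $f$ with $l\le m$ is zero if $m=0$, and is a limit of elements of $Z_m$ otherwise. By (\ref{up}), (\ref{n}) and (\ref{tail}),
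$$
\sigma_m(f,\D)\le(1+2^{-n_s})\beta_m+\eta_s/5\le\al_m+\eta_s .
$$

{\it The lower bound.} Let $g$ be a linear combination of $m$ chosen elements of packets. Let $i$ be the largest rank of an entirely chosen odd packet, and $i:=0$ if there is none. Put $j:=\max\{i,\lfloor m/2\rfloor\}$. Now let $s$ be defined by $j\in I_s$, and put $n:=n_s$. Then
$$
m\le2j+1<2m_s,\qquad m-i\le2(m-j).
$$
We write
$$
f-g=x+\sum_{\nu\in J}u_\nu+\Delta,\qquad x\in Y_n,\quad u_\nu\in E_\nu,\quad J\subset[n,\infty),
$$
by sorting the terms as follows.
\begin{itemize}
\item $\Delta$ contains $\sum_{t\ge s+2}f^t$ and the multiples of the centers of the partially chosen odd packets placed in blocks $\nu\ge n$.
\item $x$ contains $f^1,\dots,f^{s-1}$ and the elements of the packets placed in blocks $\nu<n$. From the centers of the other entirely chosen odd packets it receives the multiples of $x_1,\dots,x_m$ and of $e_{\nu,l}$ with $\nu<n$.
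\item Each remaining term lies in a block $E_\nu$ with $\nu\ge n$ and goes to $u_\nu$.
\end{itemize}
The set $J$ consists of $n_s$, $n_{s+1}$, at most $m$ blocks in which packets with chosen elements are placed, and at most $m$ blocks met by the centers of entirely chosen odd packets. So $|J|\le2m+2\le n$. Put $M:=\|x+\sum u_\nu\|$. By (\ref{down}),
\begin{equation}\label{M}
M\ge(1-2^{-n})\Lambda(|u_{n_s}|,|u_{n_{s+1}}|),\qquad|u_\nu|\le2M\quad(\nu\in J).
\end{equation}

Consider a partially chosen odd packet placed in a block $\nu\ge n$. Only this packet contributes to $u_\nu$. Up to sign, the coefficient of its center is $z(u_\nu)$, where $z$ is the functional from (\ref{z}). So this coefficient is at most $2m|u_\nu|\le4mM$ in absolute value. The center has norm at most $2^{-\nu}$. Hence
\begin{equation}\label{Delta}
\|\Delta\|\le8m2^{-n}M+\eta_s/5 .
\end{equation}

The vector $f^s-u_{n_s}$ is a combination of the $e_{n_s,l}$ with $l\le i$ and of at most $m-i\le n$ elements of packets $P(v,2n_s)$. Consider the functional on $E_{n_s}$ given by the vector
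$$
\xi_j^{-2}\sum_{j<l\le m_s}c_le_{n_s,l}.
$$
It has Euclidean norm $1/\xi_j$, equals $1$ at $f^s$, and annihilates the $e_{n_s,l}$ with $l\le i$. By (\ref{h}), its values on $Q_{n_s}$ lie in $[0,6R_s]$. Correcting it as in Section \ref{B}, we obtain
$$
|u_{n_s}|\ge(\xi_j^{-2}+\theta)^{-1/2},\qquad\theta:=72(m-i)\max\{R_s,R_{s+1}\}^2 .
$$
The same argument in $E_{n_{s+1}}$, with the vector $f^{s+1}/|f^{s+1}|^2$, gives
$$
|u_{n_{s+1}}|\ge(|f^{s+1}|^{-2}+\theta)^{-1/2}.
$$
Both $\xi_j$ and $|f^{s+1}|$ are at most $\beta_j$. Since $\Lambda$ is monotone and homogeneous,
$$
\Lambda(|u_{n_s}|,|u_{n_{s+1}}|)\ge\beta_j(1+\theta\beta_j^2)^{-1/2}=(\beta_j^{-2}+\theta)^{-1/2}=:\Gamma .
$$
Now (\ref{M}), (\ref{Delta}), (\ref{n}) and the bound $\Gamma\le2a_0$ give
$$
\|f-g\|\ge(1-16m_s2^{-n})\Gamma-\eta_s/5\ge\Gamma-7\eta_s/10 .
$$

If $i=m$, then $j=m\in I_s$ and $\Gamma=\beta_m$. By (\ref{tail}), $\|f-g\|\ge\al_m-\eta_s$. If $i<m$, then $j<m$, and (\ref{R}) gives $\theta\le(b_m-b_j)/2$. Since $\beta_j\ge a_j-2\eta_s$, inequality (\ref{slack}) gives $\Gamma\ge a_m+2\eta_s$. The sequence $\eta_s$ decreases, so $\|f-g\|\ge a_m+\eta_s\ge\al_m$. This proves (\ref{appr}).

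\medskip
{\it The fixed point.} By (\ref{appr}), the continuous map
$$
\al\mapsto\{a_m+\al_m-\sigma_m(f(\al),\D)\}_{m\ge0}
$$
sends $\mathcal C$ into itself. By Schauder's theorem it has a fixed point $\al$, and then $\sigma(f(\al),\D)=a$. By (\ref{h}), $R_sf^s\in Q_{n_s}\subset2A_1^o(\D)$. Under (III) we have $\sum1/R_s<\infty$, and so $f(\al)\in\A^o(\D)$. \qed

\section{Two technical lemmas}\label{E}

The first lemma is the one-step estimate behind the {\it a posteriori} bound for the Weak Chebyshev Greedy Algorithm in \cite{BT}. We need it for an arbitrary element $h$, so we include the proof.

\begin{Lemma}\label{L1}
Let $X$ satisfy (\ref{sm}), let $\Phi$ be a finite-dimensional subspace, and let $f\notin\Phi+\spn h$. Then any functional (\ref{y}) satisfies (\ref{red}) with $\kappa=\frac12(4\gamma)^{1-p}$.
\end{Lemma}

\begin{proof}
We may assume that $h\notin\Phi$. Let $G$ and $H$ be best approximants from $\Phi$ to $f$ and $h$. Put $x:=(f-G)/\al$ and $\varphi:=\pm(h-H)/\|h-H\|$, with the sign chosen so that
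$$
\theta:=\al y(\varphi)=\al|y(h)|/\dist(h,\Phi).
$$
For $\la\ge0$ we have $\|x+\la\varphi\|\ge\al y(x+\la\varphi)=1+\la\theta$. Therefore
$$
\|x-\la\varphi\|\le1-\la\theta+2\gamma\la^q .
$$
For $\la=(\theta/(4\gamma))^{p-1}$ the right side equals $1-\kappa\theta^p$. Thus
$$
\dist(f,\Phi+\spn h)^{-p}\ge\al^{-p}(1-\kappa\theta^p)^{-p}\ge\al^{-p}(1+\kappa\theta^p),
$$
which is (\ref{red}).
\end{proof}

The second lemma is a version of the stabilization principles of Odell, Rosenthal and Schlumprecht \cite{ORS}. We derive it from the following form of the Dvoretzky--Milman theorem (see \cite{MS}). For any $d$ and $\delta>0$ there is $d'$ with this property: every $1$-Lipschitz function on the unit sphere of a normed space of dimension at least $d'$ has oscillation at most $\delta$ on the unit sphere of some subspace that is $(1+\delta)$-isomorphic to $\ell_2^d$.

\begin{Lemma}\label{L2}
Let $X$ be separable and infinite-dimensional, let $x_n\in X$, and let $d_n\in\mathbb N$. There are subspaces $E_n$ of dimension $d_n$ with Euclidean norms $|\cdot|\ge\|\cdot\|$, and a norm $\Lambda$ on $\mathbb R^2$, even in each variable and with $\Lambda(1,0)=\Lambda(0,1)=1$, such that the following holds. Put
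$$
Y_n:=\spn\{x_1,\dots,x_n\}+E_1+\dots+E_{n-1}.
$$
For any $u_l\in E_l$ and $\nu<\mu$,
\begin{equation}\label{up}
\|u_\nu+u_\mu\|\le(1+2^{-\nu})\Lambda(|u_\nu|,|u_\mu|).
\end{equation}
If in addition $x\in Y_n$, $\{\nu,\mu\}\subset J\subset[n,\infty)$ and $|J|\le n$, then
\begin{equation}\label{down}
\Big\|x+\sum_{l\in J}u_l\Big\|\ge(1-2^{-n})\Lambda(|u_\nu|,|u_\mu|).
\end{equation}
\end{Lemma}

\begin{proof}
Consider sequences $\{H_n\}$ of finite-dimensional subspaces with $\dim H_n\to\infty$. A refinement is a sequence of the same kind obtained by passing to a subsequence and to subspaces.

Let $\phi:X\to\mathbb R$ be $1$-Lipschitz. Apply the quoted theorem and a diagonal argument to a countable dense set of pairs $(x,t)$. We obtain a refinement for which the limit
$$
T_t\phi(x):=\lim_n\phi(x+tv_n)
$$
exists for all $x\in X$, $t\in\mathbb R$ and does not depend on the choice of unit vectors $v_n\in H_n$. This limit is $1$-Lipschitz in $x$ and in $t$.

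We apply this successively to the countably many functions $T_{t_1}\cdots T_{t_k}\|\cdot\|$ with rational $t_l$, diagonalize again, and extend to real $t_l$ by continuity. For the resulting sequence $\{H_n\}$ all the functions
$$
L(x;t_1,\dots,t_k):=(T_{t_1}\cdots T_{t_k}\|\cdot\|)(x),\qquad k\ge0,
$$
are defined. Each of them is a seminorm in $(x,t_1,\dots,t_k)$. It is even in each $t_l$, since $v_n$ can be replaced by $-v_n$, and hence it is also even in $x$. Consequently it does not increase when any argument is replaced by zero. With $\Lambda(t,t'):=L(0;t,t')$ we get
\begin{equation}\label{L}
L(x;t_1,\dots,t_k)\ge\max\Big\{\|x\|,\ \max_l|t_l|,\ \max_{l<l'}\Lambda(t_l,t_{l'})\Big\}.
\end{equation}

Put $\delta_n:=2^{-n-3}$. Suppose that $E_1,\dots,E_{n-1}$, and hence $Y_n$, have been chosen. The limits above are uniform on compact sets, because the functions are Lipschitz. By homogeneity and (\ref{L}), for a sufficiently large $N$ we have
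\begin{equation}\label{st}
|L(x+tv;t_1,\dots,t_k)-L(x;t,t_1,\dots,t_k)|\le\delta_nL(x;t,t_1,\dots,t_k)
\end{equation}
for all $x\in Y_n$, all unit $v\in H_N$, all $k\le n$ and all real $t,t_1,\dots,t_k$. Increasing $N$ if necessary, choose $E_n\subset H_N$ of dimension $d_n$ with a Euclidean norm such that $\|u\|\le|u|\le(1+\delta_n)\|u\|$.

Apply (\ref{st}) to the indices of $J$ in increasing order. It shows that $\|x+\sum_{l\in J}u_l\|$ lies between the products of $L(x;\{\|u_l\|\}_{l\in J})$ with $\prod_{l\in J}(1-\delta_l)$ and with $\prod_{l\in J}(1+\delta_l)$. Together with (\ref{L}) this gives (\ref{down}). The same computation with $x=0$ and $J=\{\nu,\mu\}$ gives (\ref{up}).
\end{proof}

\end{document}
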